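# Subsampling the generalized maximum mean discrepancy with an arbitrary subsample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the calibration by subsampling of the $k$-sample test based on the generalized maximum mean discrepancy, and ask whether the subsample size may be chosen after looking at the $p$-values. We take the smallest $p$-value over all sizes $b$ such that $b$ and $n-b$ are large, with no correction for multiplicity. The resulting test has asymptotic level $\alpha$ for all bounded kernels, distributions and sampling proportions if, and only if, $\alpha\le\alpha^*$, where $\alpha^*\approx 0.2675$ is a universal constant. The proof rests on a sharp inequality for the quantiles of noncentral Gaussian quadratic forms.

## 1 Introduction

The maximum mean discrepancy (MMD) of Gretton et al (2012) compares two distributions through their mean elements in a reproducing kernel Hilbert space. Balogoun et al (2018) extended it to $k$ distributions by means of a weighted sum of squared MMDs, the generalized maximum mean discrepancy (GMMD). Since the limiting null distribution of their statistic involves unknown eigenvalues, they suggested computing $p$-values by subsampling, and left the subsample size $b$ unspecified. The general theory of subsampling requires $b/n\to0$, for one sample (Politis et al, 1999; Berg et al, 2010) as for several (McMurry et al, 2012). It covers data-dependent sizes, provided that they stay in a range which is $o(n)$ (Politis et al, 2001). Larger subsamples are usually handled by changing the procedure. For asymptotically linear statistics, one recentres and applies a finite population correction (Wu, 1990). For time series, Shao and Politis (2013) obtained the limit of the $p$-value when $b/n$ is fixed, found that it is not pivotal for vector parameters, and recalibrated it by a second round of subsampling.

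In this paper, we ask what happens when nothing is corrected and the user tries every subsample size, then reports the most significant result. We show that the asymptotic level is exactly the nominal one for all $\alpha\le\alpha^*$, where $\alpha^*>1/4$, and that this fails for every larger $\alpha$. Hence every rule for choosing $b$ is valid at the usual levels, as long as $b$ and $n-b$ tend to infinity. The reason is an inequality for a centred Gaussian element $G$ of a Hilbert space. With $q_\alpha$ denoting the upper $\alpha$-quantile,
$$q_\alpha\big(\|G+a\|^2\big)\ \ge\ q_\alpha\big(\|G\|^2\big)+\|a\|^2 \tag{1}$$
holds for all $G$ and $a$ exactly when $\alpha\le\alpha^*$. The theorem of Anderson (1955) gives (1) without its last term. We have not found (1) in the literature. Its proof differentiates the law of a quadratic form through its transform, as in Székely and Bakirov (2003), and uses the inequality of Ehrhard (1983), which Kwapień (1994) and Fogarty (2026) applied to other Gaussian comparisons.

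Section 2 fixes the notation. In Section 3 we define $\alpha^*$ and prove (1). The subsampling test is studied in Section 4, where Theorem 3 is the main result. Section 5 evaluates $\alpha^*$.

## 2 Notation and preliminaries

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with measurable kernel $K$, and let $k\ge2$. We observe $k$ independent i.i.d. samples $X_1^{(j)},\dots,X_{n_j}^{(j)}$ with distributions $\mathbb P_j$, and put $n=\sum_jn_j$ and $\pi_j=n_j/n$. The mean and the covariance operator of $K(X_1^{(j)},\cdot)$ are denoted by $m_j$ and $C_j$. We assume throughout:

$(\mathscr A_1)$: $\sup_xK(x,x)<+\infty$.

$(\mathscr A_2)$: $\pi_j\to\rho_j\in\,]0,1[$ as $n\to+\infty$, for each $j$.

$(\mathscr A_3)$: the operators $C_1,\dots,C_k$ are not all zero.

The hypothesis $\mathscr H_0:\mathbb P_1=\dots=\mathbb P_k$ implies
$$\mathscr H_0':\ m_1=\dots=m_k,$$
and the two are equivalent when $K$ is characteristic. Our results on validity only need $\mathscr H_0'$, so the $C_j$ may differ.

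For $y,w\in\mathcal H^k$, put
$$Q_\pi(y,w)=\sum_{j=1}^k\sum_{\ell\ne j}\pi_\ell\,\langle y_j-y_\ell,\,w_j-w_\ell\rangle,\qquad Q_\pi(y)=Q_\pi(y,y),\qquad Q=Q_\rho .$$
The squared GMMD is $Q_\pi(m)$, where $m=(m_1,\dots,m_k)$. Let $\widehat m_j$ be the empirical mean element of the $j$-th sample, $\widehat C_j$ its empirical covariance operator with divisor $n_j-1$, and $\widehat v_j=\operatorname{tr}\widehat C_j$. The unbiased estimator of $\|m_j-m_\ell\|^2$ can be written as
$$\widehat\Gamma_{j\ell}=\|\widehat m_j-\widehat m_\ell\|^2-\widehat v_j/n_j-\widehat v_\ell/n_\ell .$$
The statistic of Balogoun et al (2018) is $\widehat T_n=\sum_j\sum_{\ell\ne j}\pi_\ell\widehat\Gamma_{j\ell}$, so that
$$n\widehat T_n=nQ_\pi(\widehat m)-\sum_{j=1}^k(\pi_j^{-1}+k-2)\,\widehat v_j. \tag{2}$$

By the central limit theorem, $y_n=\sqrt n(\widehat m-m)$ converges in distribution to $Y=(Y_1,\dots,Y_k)$, where the $Y_j$ are independent with laws $\mathcal N(0,C_j/\rho_j)$. Under $\mathscr H_0'$ we have $nQ_\pi(\widehat m)=Q_\pi(y_n)$, and therefore
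$$n\widehat T_n=Q(y_n)-\mathbb E\,Q(Y)+o_P(1). \tag{3}$$

We write $Q(y,w)=\langle Ly,Lw\rangle$, where $Ly=\big(\rho_\ell^{1/2}(y_j-y_\ell)\big)_{j\ne\ell}$. By $(\mathscr A_3)$, $LY$ is not zero. Its Karhunen–Loève expansion is
$$LY=\sum_i\mu_i^{1/2}Z_ie_i, \tag{4}$$
with orthonormal $e_i$, summable $\mu_i>0$ and independent standard normal $Z_i$. Under $\mathscr H_0$, expanding each $Y_j$ in an eigenbasis of $C_1$ shows that the $\mu_i$ are the nonzero products of an eigenvalue of $C_1$ and an eigenvalue of the matrix $A(\rho)$ with entries
$$A_{jj}=\rho_j^{-1}+k-2,\qquad A_{j\ell}=-\frac{\rho_j+\rho_\ell}{\sqrt{\rho_j\rho_\ell}}\quad(j\ne\ell). \tag{5}$$

From now on, $Z$ and $N$ are independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. We use two classical results.

**(E)** (Ehrhard, 1983). If $F$ is the distribution function of a convex function of finitely many independent standard normal variables, then $\Phi^{-1}\circ F$ is concave.

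**(H)** (Hájek, 1960). Consider uniformly bounded populations of $n$ real numbers, with means $\bar x$ and with variances tending to $\sigma^2\ge0$. Let $\bar x^*$ be the mean of $b$ units drawn without replacement. If $b(n-b)/n\to+\infty$, then $(1/b-1/n)^{-1/2}(\bar x^*-\bar x)$ converges in distribution to $\mathcal N(0,\sigma^2)$.

## 3 The critical level and a Gaussian inequality

**Definition 1.** The critical level is the real
$$\alpha^*=\inf\Big\{P(\beta Z^2+N>\tau)\ :\ \beta>0,\ \tau\in\mathbb R,\ \mathbb E\big[(Z^2-1)\varphi(\tau-\beta Z^2)\big]\le0\Big\}.$$

We prove in Section 5, independently of the rest of the paper, that $1/4<\alpha^*<1/2$. The following lemma shows that Gaussian noise, which appears in this definition, is extremal in a much larger class.

**Lemma 1.** *Let $R$ be a random variable independent of $Z$, with a bounded continuous density $f$ and a distribution function $F$ such that $0<F<1$ and $\Phi^{-1}\circ F$ is concave. If $P(Z^2+R>t)<\alpha^*$, then $\mathbb E[(Z^2-1)f(t-Z^2)]>0$.*

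*Proof.* The function $h(x)=\Phi^{-1}(F(t-x))$ is concave, non-increasing, and tends to $-\infty$ as $x\to+\infty$. Put $\tau=h(0)$. Then $0<\mathbb E\,\Phi(h(Z^2))<\Phi(\tau)$, so there is $\beta>0$ such that
$$\mathbb E\,\Phi(\tau-\beta Z^2)=\mathbb E\,\Phi(h(Z^2)).$$
This means that $P(\beta Z^2+N>\tau)=P(Z^2+R>t)<\alpha^*$. By Definition 1,
$$\mathbb E[(Z^2-1)\varphi(\tau-\beta Z^2)]>0. \tag{6}$$

Let $\chi(x)=(2\pi x)^{-1/2}e^{-x/2}$ be the density of $Z^2$, and put $\delta(x)=F(t-x)-\Phi(\tau-\beta x)$. We have $\int_0^\infty\delta\chi=0$, and $\delta(x)=O(x)$ near $0$. The sign of $\delta$ is that of $h(x)-\tau+\beta x$, a concave function vanishing at $0$. Hence there is $x_0\in\,]0,+\infty[$ such that $\delta\ge0$ on $[0,x_0]$ and $\delta\le0$ on $[x_0,+\infty[$. Furthermore,
$$\frac{d}{dx}\big[(x-1)\chi(x)\big]=\omega(x)\chi(x),\qquad\omega(x)=1-\frac x2+\frac1{2x},$$
and $\omega$ is decreasing. An integration by parts, whose boundary terms vanish, gives
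$$
\begin{aligned}
\mathbb E[(Z^2-1)f(t-Z^2)]-\beta\,\mathbb E[(Z^2-1)\varphi(\tau-\beta Z^2)]
&=-\int_0^\infty(x-1)\chi(x)\delta'(x)\,dx\\
&=\int_0^\infty\big(\omega(x)-\omega(x_0)\big)\delta(x)\chi(x)\,dx\ \ge\ 0 .
\end{aligned}
$$
The result follows from (6). $\Box$

**Theorem 1.** *Let $G$ be a nonzero centred Gaussian element of a separable Hilbert space, $a$ a vector of this space, and $t\in\mathbb R$. For $u\ge0$, put*
$$S(u)=P\big(\|G\|^2+2u\langle a,G\rangle>t\big).$$
*If $S(u_1)\le\alpha^*$, then $S$ is non-decreasing on $[0,u_1]$. In particular, (1) holds for $0<\alpha\le\alpha^*$.*

*Proof.* Rescaling $a$, we may take $u_1=1$. Expanding $G$ as in (4), we have
$$\|G\|^2+2u\langle a,G\rangle=\sum_i\mu_i(Z_i^2+2u\zeta_iZ_i),\qquad \zeta_i=\mu_i^{-1/2}\langle a,e_i\rangle .$$
This variable is the sum of $\mu_1(Z_1+u\zeta_1)^2$ and an independent term. It thus has no atom, and its support is an interval unbounded above. For $\varepsilon>0$ and a finite $d$, let
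$$X_u=\varepsilon N+\sum_{i\le d}\mu_i(Z_i^2+2u\zeta_iZ_i),\qquad \widetilde S(u)=P(X_u>t),$$
where $N$ is independent of the $Z_i$.

First, we differentiate $\widetilde S$. The characteristic function of $X_u$ is
$$e^{-\varepsilon^2\theta^2/2}\prod_{i\le d}(1-2\mathrm i\theta\mu_i)^{-1/2}\exp\Big\{\mathrm i\theta\,u^2\mu_i\zeta_i^2\Big(\frac1{1-2\mathrm i\theta\mu_i}-1\Big)\Big\}.$$
Let $f_u$ be the density of $X_u$, and $f_{u,i}$ that of the sum of $X_u$ and an independent $\mu_i\chi^2_2$ variable. The Gaussian factor allows differentiation of the inversion formula, and we get
$$\widetilde S'(u)=2u\sum_{i\le d}\mu_i\zeta_i^2\,\big(f_{u,i}(t)-f_u(t)\big). \tag{7}$$

Secondly, we show that $\widetilde S'(u)\ge0$ whenever $\widetilde S(u)<\alpha^*$. Fix $i$ such that $\nu=u^2\zeta_i^2/2$ is positive; the other terms of (7) vanish. The variable $(Z_i+u\zeta_i)^2$ has the law of $Z^2+V$, where $V$ is an independent sum of a Poisson$(\nu)$ number of independent $\chi_2^2$ variables. Thus $X_u/\mu_i$ has the law of $Z^2+R$, where
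$$R=V-u^2\zeta_i^2+\mu_i^{-1}\Big(\varepsilon N+\sum_{l\le d,\ l\ne i}\mu_l(Z_l^2+2u\zeta_lZ_l)\Big).$$
For an integer $M>\nu$ and new independent standard normal variables $N_l,N_l'$, put
$$V_M=\sum_{l=1}^M\big(N_l^2+N_l'^2-2\log(M/\nu)\big)_+ .$$
Each summand is positive with probability $\nu/M$ and, given that it is positive, has the $\chi_2^2$ law. Hence $V_M$ converges in distribution to $V$.

Replacing $V$ by $V_M$ turns $R$ into a convex function of finitely many standard normal variables. Because of the term $\varepsilon N$, all these variables have smooth distribution functions with values in $]0,1[$ and with bounded derivatives. By (E) and a passage to the limit, $R$ satisfies the assumptions of Lemma 1. Since the $\chi_3^2$ density is $x\chi(x)$, this lemma gives, with $f$ the density of $R$,
$$\mu_i\big(f_{u,i}(t)-f_u(t)\big)=\mathbb E\big[(Z^2-1)f(t/\mu_i-Z^2)\big]>0 .$$

Thirdly, suppose that $S(1)<\alpha^*$. For $d$ large and $\varepsilon$ small we have $\widetilde S(1)<\alpha^*$. Let $u_0$ be the infimum of the $u\in[0,1]$ such that $\widetilde S<\alpha^*$ on $[u,1]$. Then $\widetilde S$ is non-decreasing on $[u_0,1]$, so that $\widetilde S(u_0)<\alpha^*$, and continuity forces $u_0=0$. Removing the truncation and letting $\varepsilon\to0$, we conclude that $S$ is non-decreasing on $[0,1]$.

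If $S(1)=\alpha^*$, the property of the support noted above shows that replacing $t$ by any $t'>t$ makes $S(1)$ smaller than $\alpha^*$. It remains to let $t'$ decrease to $t$.

Finally, for $t=q_\alpha(\|G+a\|^2)-\|a\|^2$ we have $S(1)=\alpha$. If $\alpha\le\alpha^*$, then $S(0)\le\alpha$, which is (1). $\Box$

The next lemma shows that (1) fails at every level above $\alpha^*$.

**Lemma 2.** *For each $\alpha\in\,]\alpha^*,1[$ there are $\beta,\zeta>0$ with the following property. Consider a sequence of finite vectors $\mu$ with non-negative entries such that*
$$\mu_1\to\beta,\qquad\max_{i\ge2}\mu_i\to0,\qquad2\sum_{i\ge2}\mu_i^2\to1, \tag{8}$$
*and let $t=q_\alpha(\sum_i\mu_iZ_i^2)$. Then, eventually,*
$$P\Big(\sum_i\mu_iZ_i^2+2\mu_1\zeta Z_1>t\Big)<\alpha. \tag{9}$$

*Proof.* Take a pair $(\beta,\tau_0)$ satisfying the constraint of Definition 1 and such that $P(\beta Z^2+N>\tau_0)<\alpha$. Let $\tau<\tau_0$ be such that $P(\beta Z^2+N>\tau)=\alpha$. The ratio
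$$\mathbb E[Z^2\varphi(\tau-\beta Z^2)]\,/\,\mathbb E[\varphi(\tau-\beta Z^2)]$$
is the mean of an exponential family with natural parameter $\beta\tau$, so it is strictly increasing in $\tau$. Hence $\mathbb E[(Z^2-1)\varphi(\tau-\beta Z^2)]<0$.

Apply (7) with $d=1$, $\varepsilon=1$, $\mu_1=\beta$ and $\zeta_1=1$. The difference $f_{u,1}(\tau)-f_u(\tau)$ is continuous in $u$, and we have just shown that it is negative at $u=0$. Thus, for some $\zeta>0$,
$$P\big(\beta(Z^2+2\zeta Z)+N>\tau\big)<\alpha. \tag{10}$$
By (8) and Lyapunov's theorem, $\sum_{i\ge2}\mu_i(Z_i^2-1)$ converges in distribution to $N$. Therefore $t-\sum_{i\ge2}\mu_i\to\tau$, and the probability in (9) converges to that in (10). $\Box$

## 4 Subsampling test and asymptotic level

### 4.1 The test

Let $(\underline b_n)$ be any sequence such that $\underline b_n\to+\infty$ and $\underline b_n/n\to0$, and let $\mathcal B_n$ be the set of integers in $[\underline b_n,\,n-\underline b_n]$. For $b\in\mathcal B_n$, put $b_j=\lfloor b\pi_j\rfloor$ and $B=\sum_jb_j$.

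Independently for each $j$, draw $b_j$ observations without replacement from the $j$-th sample. Quantities computed from these subsamples carry a star. In particular $\pi_j^*=b_j/B$, and $\widehat T^*$ is the GMMD statistic of the subsamples. With $P^*$ denoting probability given the data, the ordinary (uncentred) subsampling $p$-value and its minimum are
$$\widehat p_{n,b}=P^*\big(B\widehat T^*\ge n\widehat T_n\big),\qquad\widehat p_n^{\,\min}=\min_{b\in\mathcal B_n}\widehat p_{n,b}.$$

We compare them with the oracle $p$-value $p_n^\circ$, which is the survival function of $Q(Y)-\mathbb E\,Q(Y)$ evaluated at $n\widehat T_n$. Computing $p_n^\circ$ would require the unknown $\mu_i$.

### 4.2 Asymptotic distribution of the $p$-values under $\mathscr H_0'$

Let $Y'$ be an independent copy of $Y$. For $c\in[0,1]$ and $y\in\mathcal H^k$, put
$$\Delta(c,y)=\sqrt{1-c}\,\big(Q(Y')-Q(y)\big)+2\sqrt c\;Q(y,Y'),\qquad p(c,y)=P\big(\Delta(c,y)\ge0\big).$$
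Let $\sigma^2(y)=\operatorname{Var}Q(y,Y')$, and let $\mathcal O$ be the open set where $\sigma^2(y)>0$. By (4), $\sigma^2(Y)=\sum_i\mu_i^2Z_i^2$, so $Y\in\mathcal O$ almost surely. For $y\in\mathcal O$ the variable $\Delta(c,y)$ has no atom. It follows that $p$ is continuous on $[0,1]\times\mathcal O$, and that $p(1,y)=1/2$ on $\mathcal O$.

**Theorem 2.** *Under $\mathscr H_0'$, $\max_{b\in\mathcal B_n}|\widehat p_{n,b}-p(b/n,y_n)|$ converges in probability to $0$, and*
$$\big(\widehat p_n^{\,\min},\,p_n^\circ\big)\ \stackrel{\mathscr D}{\longrightarrow}\ (U_*,U):=\Big(\min_{0\le c\le1}p(c,Y),\ p(0,Y)\Big),$$
*where $U$ is uniform on $[0,1]$.*

*Proof.* First, consider non-random data sets and sizes $b\in\mathcal B_n$, along a subsequence of values of $n$, such that
$$y_n\to y\in\mathcal O,\qquad b/n\to c\in[0,1],\qquad\widehat C_j\to C_j\ \text{ in trace norm}.$$
We show that $\widehat p_{n,b}\to p(c,y)$.

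Put $r=\sqrt{B/n}$ and $s=\sqrt{1-B/n}$. Since $B$ and $n-B$ tend to infinity, so do $Bs^2$ and $Bs$. From $b_j=B\pi_j+O(1)$ we obtain
$$\pi_j^*-\pi_j=O(1/B)=o(s),\qquad\gamma_j:=\frac1{b_j}-\frac1{n_j}\sim\frac{s^2}{B\rho_j}. \tag{11}$$

Let $W=s^{-1}\sqrt B\,(\widehat m^*-\widehat m)$. Its components are independent and centred, and their covariance operators $Bs^{-2}\gamma_j\widehat C_j$ converge in trace norm to $C_j/\rho_j$. Hence the laws of $W$ are tight. Applying (H) to the one-dimensional projections of each $W_j$, we see that $W$ converges in distribution to $Y'$.

Next, if $I_j$ is the set of indices drawn from the $j$-th sample,
$$\Big(1-\frac1{b_j}\Big)\widehat v_j^{\,*}=\frac1{b_j}\sum_{i\in I_j}\big\|K(X_i^{(j)},\cdot)-\widehat m_j\big\|^2-\|\widehat m_j^*-\widehat m_j\|^2 .$$
The first term on the right has mean $(1-1/n_j)\widehat v_j$ and, by $(\mathscr A_1)$, variance $O(\gamma_j)$. The last squared norm has mean $O(\gamma_j)$. Therefore
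$$\widehat v_j^{\,*}-\widehat v_j=O_{P^*}\big(sB^{-1/2}+B^{-1}\big)=o_{P^*}(s). \tag{12}$$

We have $\sqrt B(\widehat m^*-m)=ry_n+sW$. Using (2) for both the sample and the subsample, together with (11) and (12), we get
$$
\begin{aligned}
\frac{B\widehat T^*-n\widehat T_n}{s}&=\frac{Q_\pi(ry_n+sW)-Q_\pi(y_n)}s+o_{P^*}(1)\\
&=s\big(Q_\pi(W)-Q_\pi(y_n)\big)+2r\,Q_\pi(y_n,W)+o_{P^*}(1).
\end{aligned}
$$
This converges in distribution to $\Delta(c,y)$, which has no atom. Hence $\widehat p_{n,b}\to p(c,y)$.

Secondly, we return to random data. By the law of large numbers in the separable Banach space of trace-class operators, there is $\varepsilon_n\to0$ such that the event $E_n=\{\max_j\|\widehat C_j-C_j\|_1\le\varepsilon_n\}$ has probability tending to $1$. Let $\mathcal K\subset\mathcal O$ be compact. The supremum of
$$|\widehat p_{n,b}-p(b/n,y_n)|$$
over $b\in\mathcal B_n$ and over the data sets in $E_n\cap\{y_n\in\mathcal K\}$ tends to $0$. Otherwise, a subsequence along which $b/n$ and $y_n$ converge would contradict the first part and the continuity of $p$.

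We can make $\liminf P(y_n\in\mathcal K)$ arbitrarily close to $1$. It suffices to intersect a compact set given by the tightness of $(y_n)$ with $\{\sigma^2\ge\delta\}$, for a small $\delta>0$. This proves the first assertion.

Finally, $p$ is uniformly continuous on $[0,1]\times\mathcal K$ and the points $b/n$ become dense in $[0,1]$. Thus $\widehat p_n^{\,\min}=\min_cp(c,y_n)+o_P(1)$. Since $Q(Y)$ has a continuous distribution function, (3) gives $p_n^\circ=p(0,y_n)+o_P(1)$, and $U$ is uniform. The continuous mapping theorem completes the proof. $\Box$

### 4.3 Level and consistency

**Theorem 3.**

*(i) Let $0<\alpha\le\alpha^*$. Under $\mathscr H_0'$, the tests $\mathbf 1\{\widehat p_n^{\,\min}\le\alpha\}$ and $\mathbf 1\{p_n^\circ\le\alpha\}$ agree with probability tending to $1$, and*
$$\lim_{n\to+\infty}P\big(\widehat p_n^{\,\min}\le\alpha\big)=\alpha .$$
*Consequently, $\limsup P(\widehat p_{n,\widehat b}\le\alpha)\le\alpha$ for every data-dependent $\widehat b\in\mathcal B_n$.*

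*(ii) Let $\alpha^*<\alpha<1$, $k\ge2$, and $K(x,x')=\exp(-2(x-x')^2)$ on $\mathbb R$. There are proportions $\rho$ and a finitely supported distribution $\mathbb P_1=\dots=\mathbb P_k$ such that*
$$\liminf_{n\to+\infty}P\big(\widehat p_n^{\,\min}\le\alpha\big)>\alpha .$$
*For $k=2$, the proportions may be prescribed arbitrarily.*

*(iii) If the $m_j$ are not all equal, then $\max_{b\in\mathcal B_n}\widehat p_{n,b}$ converges in probability to $0$.*

*Proof.* (i) Let $y\in\mathcal O$ and suppose that $p(c,y)\le\alpha^*$. Then $c<1$, because $p(1,y)=1/2$. We have $p(c,y)=S(u)$ in Theorem 1, with
$$G=LY',\qquad a=Ly,\qquad t=Q(y),\qquad u=\sqrt{c/(1-c)} .$$
Hence $p(\cdot,y)$ is non-decreasing on $[0,c]$, and $p(0,y)\le p(c,y)$.

It follows that $U_*=U$ on $\{U_*\le\alpha^*\}$, almost surely. Since $U_*\le U$, the events $\{U_*\le\alpha\}$ and $\{U\le\alpha\}$ coincide almost surely, and $P(U_*=\alpha)=P(U=\alpha)=0$. The assertions now follow from Theorem 2.

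(ii) Let $\beta$ and $\zeta$ be given by Lemma 2. We first construct models whose weights in (4), after rescaling, satisfy (8).

For a large integer $M$, put $\varepsilon=\beta\sqrt{2M}/(M+1)$ and
$$w=\Big(\varepsilon,\frac{1-\varepsilon}M,\dots,\frac{1-\varepsilon}M\Big)\in\mathbb R^{M+1},\qquad\Sigma=\operatorname{diag}(w)-ww^\top .$$
The nonzero eigenvalues of $\Sigma$ are $\varepsilon(1-\varepsilon)(1+1/M)$, once, and $(1-\varepsilon)/M$, with multiplicity $M-1$. They are proportional to
$$\big(\beta,(2M)^{-1/2},\dots,(2M)^{-1/2}\big)\in\mathbb R^M. \tag{13}$$

Let $\mathbb P_1$ put the masses $w$ on $M+1$ points with Gram matrix $\mathbf K$. The nonzero eigenvalues of $C_1$ are those of $\Sigma^{1/2}\mathbf K\Sigma^{1/2}$, and $\mathbf K$ tends to the identity as the points move apart. For $k=2$, the matrix $A(\rho)$ has rank one. For $k\ge3$, take $\rho_1=\theta$ and the other proportions equal; then (5) gives $\theta A(\rho)\to\operatorname{diag}(1,0,\dots,0)$ as $\theta\to0$.

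Thus, for each $M$, a multiple of $\mu$ can be made as close as we wish to the vector (13) completed by zeros. This yields a sequence satisfying (8). Fix one of its models for which (9) holds. Rescaling $\mu$ does not change the probabilities below, so we work with the rescaled vector.

For $c<1$, (4) shows that $p(c,Y)=\widetilde p(c,\mathbf Z)$, where $\mathbf Z=(Z_i)$ is a finite-dimensional standard normal vector and
$$\widetilde p(c,z)=P\Big(\sum_i\mu_i\big(Z_i^2+2\sqrt{c/(1-c)}\,z_iZ_i\big)\ge\sum_i\mu_iz_i^2\Big).$$
Take $z=(\sqrt{t/\mu_1},0,\dots,0)$, and choose $c\in\,]0,1[$ such that $\sqrt{c/(1-c)}\,z_1=\zeta$. Then $\widetilde p(0,z)=\alpha$ and, by (9), $\widetilde p(c,z)<\alpha$. Decreasing $z_1$ slightly and using continuity, we obtain a non-empty open set on which $\widetilde p(c,\cdot)<\alpha<\widetilde p(0,\cdot)$. Hence $P(U_*<\alpha<U)>0$, and Theorem 2 gives
$$\liminf P\big(\widehat p_n^{\,\min}\le\alpha\big)\ge P(U_*<\alpha)\ge P(U<\alpha)+P(U_*<\alpha<U)>\alpha .$$

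(iii) By $(\mathscr A_1)$, (2) and (11), uniformly in the data and in $b\in\mathcal B_n$,
$$n\widehat T_n-B\widehat T^*=(n-B)\,Q_\pi(\widehat m)+O\big(1+B\|\widehat m^*-\widehat m\|\big).$$
By (11) again, $\mathbb E^*\big(B\|\widehat m^*-\widehat m\|\big)=O(s\sqrt B)=O(\sqrt{n-B})$. Since $n-B\ge\underline b_n$, Markov's inequality yields
$$Q_\pi(\widehat m)\,\max_{b\in\mathcal B_n}\widehat p_{n,b}=O\big(\underline b_n^{-1/2}\big).$$
As $Q_\pi(\widehat m)$ converges in probability to $Q(m)>0$, the result follows. $\Box$

**Remark 1.** The agreement in (i) persists under contiguous alternatives, so the test based on $\widehat p_n^{\,\min}$ has the local power of the oracle test. A single large $b$ is valid but can be quite conservative. For instance, if (4) has only one term, then
$$p(c,Y)=\Phi(-\kappa|Z_1|)+\Phi(-|Z_1|/\kappa),\qquad\kappa^2=\frac{1-\sqrt c}{1+\sqrt c}.$$
For $c=0.1$ and $\alpha=0.05$, the limiting rejection probability under the null hypothesis is about $0.022$.

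**Remark 2.** The total subsample size is free, but its allocation among the samples is not. Take $k=2$, $\rho_1\ne1/2$ and $b_j=\lfloor\sqrt{n_j}\rfloor$. Under $\mathscr H_0$, the limit of $n\widehat T_n$ is $(\rho_1\rho_2)^{-1}\sum_i\lambda_i(Z_i^2-1)$, where the $\lambda_i$ are the eigenvalues of $C_1$. By (2) and (H), the subsampling distribution converges to the same expression with proportions $\rho_j'\propto\sqrt{\rho_j}$. Since $\rho_1'\rho_2'>\rho_1\rho_2$, the test rejects too often at every level whose critical value is positive.

**Remark 3.** The inequality $p(c,y)\ge\min(\alpha^*,p(0,y))$ is specific to sums of squares such as the GMMD. Suppose that a norm on $\mathbb R^d$ satisfies, for some $\alpha>0$,
$$P(\|ry+sG\|>1)\ge\min\big(\alpha,P(\|G\|>1)\big)$$
for all centred Gaussian $G$, unit vectors $y$, and $r,s>0$ with $r^2+s^2=1$. Taking $G=\sigma Zx$, with $x$ a unit vector and $\sigma$ small, forces $\max_\pm\|ry\pm sx\|\ge1$. By homogeneity, $\|v+v'\|^2+\|v-v'\|^2\le4$ for all unit vectors $v,v'$. This property characterizes inner product spaces (Day, 1947; Schoenberg, 1952).

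**Remark 4.** The limits above are for fixed distributions, and no uniformity over distributions is claimed. The constant $\alpha^*$ is sharp when $b$ may depend on the data. For deterministic sequences $b$, we do not determine the largest level at which the test remains valid.

## 5 Evaluation of the critical level

We reduce Definition 1 to an equation in one variable. For $\eta\in\mathbb R$, put
$$\Psi(\eta)=\int_0^\infty y^{-1/2}e^{\eta y-y^2/2}\,dy,\qquad g=\frac{\Psi'}{\Psi},\qquad\tau=\eta+\frac1{2g},$$
$$\Lambda(\eta)=P\big(g(\eta)Z^2+N>\tau(\eta)\big),\qquad J(v)=v-\frac1{2v}+\frac{2v}{1+2v^2}.$$

**Proposition 1.** *The equation $\eta=J(g(\eta))$ has a unique root $\eta^*$ in $[1,+\infty[$, and $\alpha^*=\Lambda(\eta^*)$. Moreover, $1/4<\alpha^*\le P(Z^2>1)<1/2$.*

*Proof.* Being the mean of an exponential family, $g$ is an increasing bijection from $\mathbb R$ onto $]0,+\infty[$. The substitution $y=\beta Z^2$ shows that a pair $(\beta,\tau_0)$ satisfies the constraint of Definition 1 if, and only if, $g(\tau_0-1/(2\beta))\le\beta$. Taking the largest such $\tau_0$ for each $\beta$, we obtain $\alpha^*=\inf_\eta\Lambda(\eta)$.

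An integration by parts gives $\Psi''=\Psi/2+\eta\Psi'$. Hence
$$g'=\tfrac12+\eta g-g^2,\qquad\tau=\Psi''/\Psi'=g+g'/g>g .$$
As $\eta\to-\infty$, both $g$ and $\Psi''/\Psi'$ tend to $0$, so $\Lambda\to1/2$. Also $\Lambda\le P(g(Z^2-1)+N>0)$, and this bound tends to $P(Z^2>1)$ as $\eta\to+\infty$. Thus $\alpha^*\le P(Z^2>1)<1/2$.

Put $x=2g^2$ and $D=\eta-J(g)$. Then
$$g'=gD+\frac x{1+x},\qquad J'(g)=1+\frac1x-\frac{2(x-1)}{(1+x)^2}.$$
Since $2(x-1)/(1+x)^2\le1/4$, we have $J'>0$. Using $\mathbb E[(Z^2-1)\varphi(\tau-gZ^2)]=0$, we find
$$\Lambda'=(g'-\tau')\,\mathbb E\,\varphi(\tau-gZ^2)=\Big(g+\frac1{2g}\Big)D\ \mathbb E\,\varphi(\tau-gZ^2), \tag{14}$$
$$D'+gJ'(g)\,D=\frac{2x(x-1)}{(1+x)^3}. \tag{15}$$
By (15), the product of $D$ and a positive integrating factor decreases while $x<1$ and increases afterwards.

We have $\Psi(\eta)=\sum_ic_i\eta^i$, where
$$c_0=2^{-3/4}\Gamma(1/4),\qquad c_1=2^{-1/4}\Gamma(3/4),\qquad c_{i+2}=\frac{i+1/2}{(i+1)(i+2)}\,c_i .$$
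For $0\le\eta\le1.2$, the terms with $i\ge16$ contribute less than $10^{-4}$ to $\Psi$ and to $\Psi'$. Summation gives the following values.

| $\eta$ | $\Psi$ | $\Psi'$ | $g$ | $D$ |
|---|---|---|---|---|
| $1$ | $4.1657$ | $3.7219$ | in $]0.893,\,0.894[$ | $<-0.02$ |
| $1.2$ | $5.0433$ | $5.1501$ | in $]1.021,\,1.022[$ | $>0.005$ |

Since $x>1$ for $\eta\ge1$, the function $D$ has exactly one zero $\eta^*$ in $[1,+\infty[$. It lies in $]1,1.2[$, and $D$ is positive beyond it. On $]-\infty,\eta^*[$, $D$ is either negative, or first positive and then negative. By (14), $\inf\Lambda=\min(1/2,\Lambda(\eta^*))$. As $\alpha^*<1/2$, we get $\alpha^*=\Lambda(\eta^*)$.

It remains to bound $\Lambda(\eta^*)$ from below. On $[\eta^*,1.2]$ we have $D\ge0$, so (15) gives $D'\le1/4$. On this interval $g+1/(2g)<1.6$, and $\varphi<0.4$ everywhere. Thus (14) gives $\Lambda'(\eta)\le0.16\,(\eta-\eta^*)$, and
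$$\alpha^*\ge\Lambda(1.2)-0.0032\ge P(1.02\,Z^2+N>1.69)-0.0032 .$$

The function $v\mapsto P(Z^2>v)$ is convex on $[0,+\infty[$. We apply Jensen's inequality conditionally on $N\in I$ for three intervals $I$, writing $\bar N_I=\mathbb E(N\mid N\in I)$.

| $I$ | $P(N\in I)$ | $\bar N_I$ | $P(1.02\,Z^2>1.69-\bar N_I)$ | contribution |
|---|---|---|---|---|
| $]-\infty,0]$ | $0.5$ | $-0.798$ | $0.1183$ | $>0.059$ |
| $]0,1]$ | $0.3413$ | $0.460$ | $0.2721$ | $>0.092$ |
| $]1,1.69]$ | $0.1131$ | $1.293$ | $0.5328$ | $>0.060$ |

Adding $P(N>1.69)>0.045$, we obtain $\alpha^*>0.256-0.0032>1/4$. $\Box$

Numerical evaluation gives $\eta^*\approx1.16$ and $\alpha^*\approx0.2675$. These two approximations are not used in any proof.
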